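\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cl}{\mathcal{C}}

\begin{document}
\title{Binomial and Negative Binomial Laws Minimize the Output Entropy of the Thinning under Relative Log-Concavity or Log-Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the negative binomial distribution of shape $r$ minimizes the output Shannon entropy of the thinning at fixed input entropy, among the distributions that are log-concave relative to it if $r>1$, and among those that are log-convex relative to it if $0<r<1$.
The binomial distribution with success probability at most $1/2$ does the same among the distributions that are log-concave relative to it.
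For transmissivity strictly between $0$ and $1$, these minimizers are unique.
Two theorems of this kind were known: the geometric distribution is optimal among all inputs, and the Poisson distribution is optimal among the ultra log-concave ones.
They become two members of a single family of sharp inequalities.
The negative binomial case rests on a new isoperimetric inequality, obtained by solving a discrete obstacle problem.
In the binomial and Poisson cases we weaken the hypothesis to a comparison in the convex order, and we show that this cannot be done for any shape $r\neq1$.
As a consequence, the thermal bound on the output entropy of the one-mode quantum-limited attenuator is strictly improved for the mixed states of finite entropy whose ordered spectrum lies in one of these classes.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{photon} counter placed at the end of a lossy line registers each emitted photon with some probability $\lambda$, independently of the others.
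The resulting map on the distribution of the counts is R\'enyi's thinning $T_\lambda$ \cite{renyi}.
The basic light sources have counting statistics whose form survives this map: binomial for a set of identical single-photon emitters, Poisson for a laser, geometric for one thermal mode, and negative binomial for several equally populated thermal modes.
Together they form the Katz family \cite{katz}.
A member with mean $E$ has variance $E+cE^2$, and the thinning multiplies $E$ by $\lambda$ and leaves $c$ unchanged.

How small can the entropy of the counts be, if the entropy at the source is given?
De Palma, Trevisan and Giovannetti \cite{dtg} proved that the minimum over all inputs is attained by the geometric distribution ($c=1$), as part of their theorem on the quantum-limited attenuator.
That theorem has since been extended to all one-mode phase-covariant Gaussian channels \cite{prl}.
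For finite-energy inputs it has also been extended to many modes, with the proof of the entropy photon-number inequality \cite{epni}; see also \cite{beigi}, and \cite{guha} for the discrete form of that inequality.
The optimizers in these extensions are still thermal, and for the thinning of one variable they give the bound of \cite{dtg}.

A different answer had been found earlier by Johnson and Yu \cite{jy}.
Their Restricted Thinned Entropy Power Inequality says that among the ultra log-concave (ULC) inputs the minimum is attained by the Poisson distribution ($c=0$).
The two theorems are set side by side in \cite{dtg}, where ultra log-concavity is regarded as an ad hoc restriction.
This suggests a question: are $c=0$ and $c=1$ special, or does every Katz distribution solve a minimum output entropy problem?
Extremal properties of the entropy of these distributions at fixed \emph{mean} are well understood \cite{johnson,yubin,yurel}.
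At fixed \emph{input entropy} we know of no sharp result for the other values of $c$, apart from the trivial case of inputs on $\{0,1\}$.

We show that every value of $c$ has such a theorem (Theorem \ref{main}).
The admissible inputs are those whose logarithm bends at least as much as that of the Katz distribution, and in the same direction.
For $c=0$ this is ultra log-concavity, and for $c=1$ there is no bending and no restriction.
The main step is an isoperimetric inequality for the negative binomial distributions (Theorem \ref{iso}).
Unlike the geometric ones, they are not critical points of the unrestricted problem, and the Lagrange equations are replaced by an obstacle problem with infinitely many constraints.

From \cite{dtg} we take the plan of proving an infinitesimal inequality variationally, through a recursion for the ratios of consecutive probabilities, and then integrating it.
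The passive rearrangement used there does not preserve our classes for $c<1$.
In its place we test the optimality conditions against a truncated birth-and-death current.
This step is inspired by the interpolation of \cite{jy} and by the discrete Bochner method of \cite{cdp}.
The estimate that makes it work is Lemma \ref{key}.

For $c\leq0$ we prove more (Theorem \ref{cx}): it is enough that the input be dominated in the convex order by the Katz distribution with the same mean.
This weakens the ULC hypothesis in the theorem of Johnson and Yu.
The proof builds on Yu's thinning lemma and on his use of the convex order \cite{yuthin}.
For $c>0$, $c\neq1$, the analogous statement is false (Proposition \ref{nocx}).

Section \ref{setup} introduces the classes and the main theorem.
The isoperimetric inequality is proved in Section \ref{seciso} and integrated in Section \ref{secproof}.
Section \ref{seccx} deals with the convex order and with the case $c\leq0$, and Section \ref{secq} with the quantum attenuator.
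We conclude in Section \ref{concl}.
Appendix \ref{aux} collects four auxiliary lemmas.

\section{Setup and main result}\label{setup}
Let $\mathbb{N}=\{0,1,\ldots\}$.
For a probability distribution $p$ on $\mathbb{N}$ and $0\leq\lambda\leq1$ we write
\begin{equation}
H(p)=-\sum_n p_n\ln p_n\;,\qquad (T_\lambda p)_n=\sum_{k\geq n}\binom{k}{n}\lambda^n(1-\lambda)^{k-n}p_k\;.
\end{equation}
Let either $c\geq0$, or $c=-1/N$ with $N$ a positive integer.
The Katz distribution with mean $E$ (where $E<N$ if $c=-1/N$) is
\begin{equation}
K_{c,E}(n)\propto w_c(n)\left(\frac{E}{1+cE}\right)^n\;,\qquad w_c(n)=\frac{1}{n!}\prod_{i=0}^{n-1}(1+ci)\;.
\end{equation}
It is binomial with $N$ trials for $c=-1/N$, Poisson for $c=0$, and negative binomial of shape $r=1/c$ for $c>0$.
In all cases $T_\lambda K_{c,E}=K_{c,\lambda E}$.

We put $h_c(E)=H(K_{c,E})$.
For $c\geq0$ this is an increasing bijection of $[0,\infty)$.
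For $c=-1/N$ it is symmetric about $N/2$ and increasing on $[0,N/2]$, and $h_c^{-1}$ denotes the inverse of this branch (see Lemma \ref{curve} and Section \ref{seccx}).

A nonnegative sequence $u$ is \emph{log-concave} if its support is an interval and $u_n^2\geq u_{n-1}u_{n+1}$ for $n\geq1$.
It is \emph{log-convex} if $u_n^2\leq u_{n-1}u_{n+1}$ for $n\geq1$.

\begin{defn}
For $c<1$, $\Cl_c$ is the set of probability distributions of the form $p_n=w_c(n)\,u_n$ with $u$ log-concave.
For $c>1$ we require instead that $u$ be log-convex.
$\Cl_1$ is the set of all probability distributions on $\mathbb{N}$.
\end{defn}

Thus $\Cl_0$ is the ULC class.
By Newton's inequalities, $\Cl_{-1/N}$ contains the law of every sum of $N$ independent Bernoulli variables.
For $c>1$, $\Cl_c$ contains all mixtures over $E$ of the distributions $K_{c,E}$.

\begin{thm}\label{main}
Let $p\in\Cl_c$ with $0<H(p)<\infty$.
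Then $E=h_c^{-1}(H(p))$ is well defined, and for any $0\leq\lambda\leq1$
\begin{equation}\label{mainineq}
H(T_\lambda p)\geq h_c\left(\lambda\,h_c^{-1}(H(p))\right)\;.
\end{equation}
Equality holds for $p=K_{c,E}$.
If $c\neq1$ and $0<\lambda<1$, it holds for no other $p\in\Cl_c$ with this entropy.
\end{thm}

The case $c=1$ is the theorem of \cite{dtg}, and we do not reprove it.
For $c=0$ the inequality is that of \cite{jy}.

\section{Isoperimetric inequality}\label{seciso}
In this section and the next, $c=1/r$ with $r>0$ and $r\neq1$, and we write $h=h_c$.
Whenever $p_n>0$ we put
\begin{equation}
\mu_n=(n+r)\,p_n\;,\qquad \zeta_n=\frac{(n+1)\,p_{n+1}}{\mu_n}\;.
\end{equation}
Apart from the point mass $\delta_0$, the distributions with $p_0>0$ and constant $\zeta_n$ are the negative binomial ones.
The elements of $\Cl_c$ have the following properties.
\begin{itemize}
\item If $r>1$, then $\zeta_n$ is nonincreasing.
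Since $w_c$ is log-concave, so is $p$, and hence $p$ decays exponentially.
\item If $r<1$ and $p\neq\delta_0$, then $p$ has full support and $\zeta_n$ is nondecreasing.
Since $\sum_n\binom{n+r-1}{n}=\infty$, we must have $\zeta_n<1$ for all $n$.
Hence $p$ is decreasing, and $p_n\leq1/(n+1)$.
\end{itemize}

For $x,y\geq0$ let $d(x,y)=x\ln(x/y)-x+y\in[0,\infty]$, with $d(0,y)=y$.
This function is lower semicontinuous, and $\ln\sqrt{x/y}\geq1-\sqrt{y/x}$ gives
\begin{equation}\label{hell}
d(x,y)\geq\left(\sqrt{x}-\sqrt{y}\right)^2\;.
\end{equation}
For $p\in\Cl_c$ we have $\sum_{n\geq1} n(p_{n-1}-p_n)=1$, so we can define
\begin{equation}\label{defF}
F(p)=\sum_{n\geq1}n\,p_n\ln\frac{p_{n-1}}{p_n}=1-\sum_{n\geq1}n\,d(p_n,p_{n-1})\in[-\infty,1]\;.
\end{equation}
This is the rate at which the thinning removes entropy (Lemma \ref{debruijn}).
Its value on the negative binomial distribution with entropy $S$ is
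\begin{equation}
\Lambda(S)=h^{-1}(S)\;h'\left(h^{-1}(S)\right)\;,\qquad\Lambda(0)=0\;.
\end{equation}
By Lemma \ref{curve}, for $S>0$
\begin{equation}\label{Lprop}
0<\Lambda(S)\leq S\;,\qquad\Lambda'(S)<1\;,\qquad\text{and}\quad\Lambda'(S)>0\ \text{ if }r<1\;.
\end{equation}

\begin{thm}[Isoperimetric inequality]\label{iso}
For any $p\in\Cl_c$ with $0<H(p)<\infty$,
\begin{equation}\label{isoineq}
F(p)\leq\Lambda(H(p))\;,
\end{equation}
with equality only if $p=K_{c,E}$ for some $E$.
\end{thm}

The proof occupies the rest of the section.
For $0\leq\epsilon<1$ we consider, on the elements of $\Cl_c$ with finite entropy, the functional
\begin{equation}
J_\epsilon(p)=F(p)-\Psi(H(p))\;,\qquad\Psi(S)=(1-\epsilon)\Lambda(S)+\epsilon S\;.
\end{equation}
We first show that a violation of \eqref{isoineq} produces a maximizer, and then that every maximizer with positive entropy is negative binomial.

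\begin{lem}\label{exist}
If $\epsilon>0$ and $\sup J_\epsilon>0$, the supremum is attained at a distribution with positive entropy.
\end{lem}
\begin{proof}
Take a maximizing sequence along which $J_\epsilon>0$.
Its elements have $F>0$ and $H\leq1/\epsilon$.

Let $r>1$.
Put $\delta=e^{-1/\epsilon}$ and $j=\lceil4/\delta\rceil$, and let $k$ be a mode of an element $p$ of the sequence.
Then $p_k\geq\delta$ and $p_{k+j}\leq1/j\leq p_k/4$.
By \eqref{hell}, \eqref{defF} and the Cauchy--Schwarz inequality,
\[
1>\sum_{n=k+1}^{k+j}n\left(\sqrt{p_n}-\sqrt{p_{n-1}}\right)^2\geq\frac{k\delta}{4j}\;,
\]
so $k$ is bounded.
Log-concavity gives $p_{k+ij}\leq4^{-i}$, so the sequence has a uniform exponential bound.
A subsequence therefore converges pointwise to a probability distribution, and the entropies converge.

Let $r<1$.
Then $\sum_np_n\ln(n+1)\leq H(p)\leq1/\epsilon$, and again a subsequence converges pointwise to a probability distribution.
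The entropy is lower semicontinuous, and $\Psi$ is continuous and increasing by \eqref{Lprop}.

In both cases $\Cl_c$ contains the limit, and $F$ is upper semicontinuous by \eqref{defF} and Fatou's lemma.
So the limit is a maximizer.
It is not a point mass, since point masses have $F\leq0$.
\end{proof}

From now on $p$ is a maximizer of $J_\epsilon$ with $H(p)>0$, for some $0\leq\epsilon<1$.
We put
\begin{equation}
a=\Psi'(H(p))\;,\qquad\kappa=1-a\;.
\end{equation}
By \eqref{Lprop} we have $\kappa>0$, and also $\kappa<1$ if $r<1$.

\begin{lem}
$p_n>0$ for all $n$.
\end{lem}
\begin{proof}
Only the case $r>1$ needs a proof.
We have $p_0>0$, since otherwise $F(p)=-\infty$.
Suppose that the support is $\{0,\ldots,M\}$, where $M\geq1$.
For small $\eta>0$ the distribution $(p+\eta\,\delta_{M+1})/(1+\eta)$ is in $\Cl_c$.
Passing to it changes $J_\epsilon$ by $(M+1-a+o(1))\,\eta\ln(1/\eta)>0$, a contradiction.
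\end{proof}

We define
\begin{equation}
\ell_n=\ln\frac{p_n}{p_{n+1}}\;,\qquad\alpha_n=\ln\frac{n+r}{n+1}\;,\qquad e_n=n(\alpha_{n-1}-\alpha_n)\;,
\end{equation}
so that $\ell_n=-\ln\zeta_n-\alpha_n$.
Here and below, a term with a vanishing integer prefactor is zero.
The gradient of $J_\epsilon$ at $p$ is
\begin{equation}
\psi_n=n\,\ell_{n-1}-n+(n+r)\zeta_n+a\ln p_n-F(p)+aH(p)\;.
\end{equation}
Taking differences gives
\begin{equation}\label{rec}
\psi_{n+1}-\psi_n=g_n+n\ln\frac{\zeta_{n-1}}{\zeta_n}-(n+r+1)(\zeta_n-\zeta_{n+1})\;,
\end{equation}
where
\begin{equation}\label{defg}
g_n=\zeta_n-1+e_n+\kappa\ell_n=s(\zeta_n)+\gamma_n\;,\qquad s(y)=y-1-\kappa\ln y\;,\qquad\gamma_n=e_n-\kappa\alpha_n\;.
\end{equation}
We also introduce the second primitive of $p\psi$:
\begin{equation}\label{defU}
U_k=\sum_{n<k}(k-n)\,p_n\psi_n\;,\qquad U_{-1}=U_0=0\;,\qquad p_k\psi_k=U_{k+1}-2U_k+U_{k-1}\;.
\end{equation}
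We call $k\geq1$ a \emph{corner} if $\zeta_{k-1}\neq\zeta_k$, and we let $\sigma\in\{1,-1\}$ be the sign of $r-1$.
Our aim is to show that there are no corners.

\begin{lem}[Obstacle problem]\label{obst}
We have $\sigma U_k\geq0$ for all $k$, and $U_k=0$ if $k$ is a corner.
If $p$ decays exponentially, then $\sum_np_n\psi_n=\sum_nn\,p_n\psi_n=0$, and $U_k$ decays exponentially.
\end{lem}
\begin{proof}
Let $f$ be a finitely supported sequence, and let $p^\eta_n\propto p_ne^{\eta f_n}$.
The first expression in \eqref{defF} is homogeneous of degree one in $p$, so
\begin{equation}\label{var}
\left.\frac{d}{d\eta}J_\epsilon(p^\eta)\right|_{\eta=0}=\sum_nf_n\,p_n\psi_n\;.
\end{equation}
Choose $f_n=-\sigma\max(k-n,0)$.
Then $p^\eta\in\Cl_c$ for $\eta\geq0$, and also for small $\eta<0$ if $k$ is a corner.
This proves the first claim.

Let $p$ decay exponentially.
Then so does $p_n\psi_n$, because $\zeta_n$ is bounded above and $p_n\ell_{n-1}\leq p_{n-1}$.
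The identity $\sum_np_n\psi_n=0$ follows from the definition of $\psi$.
For $f_n=n$ we have $p^\eta\in\Cl_c$ for small $\eta$ of either sign, and \eqref{var} holds by dominated convergence.
Hence $\sum_nn\,p_n\psi_n=0$, and $U_k=\sum_{n>k}(n-k)p_n\psi_n$.
\end{proof}

The function $L(z)=(1-z)/\ln(1/z)=\int_0^1z^x\,dx$ is increasing and concave, with $L(0)=0$ and $L(1)=1$.
We define a threshold $q\in(0,1]$ by
\begin{equation}
L(q)=\min(\kappa,1)\;.
\end{equation}
On $(0,q]$ the function $s$ is nonnegative and decreasing.
If $\kappa<1$, then $q<\kappa$, and $s\leq0$ on $[q,1]$, since $s$ is convex and vanishes at $q$ and at $1$.
We truncate $\zeta$ at the threshold:
\begin{equation}
\xi_n=\begin{cases}\max(\zeta_n,q)&\text{if }r>1\;,\\ \min(\zeta_n,q)&\text{if }r<1\;,\end{cases}\qquad v_n=q-\xi_n\;.
\end{equation}
Without the truncation, $\mu_nv_n$ would be the current from $n$ to $n+1$ of the process with birth rate $q(n+r)$ and death rate $n$.

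\begin{lem}\label{test}
Let $R_n=v_n\ln(\zeta_{n-1}/\zeta_n)-v_{n-1}(1-\zeta_n/\zeta_{n-1})$.
Then
\begin{equation}\label{testineq}
\sum_{n\geq0}\mu_nv_ng_n+\sum_{n\geq1}n(n+r)\,p_nR_n\leq0\;.
\end{equation}
\end{lem}
\begin{proof}
Either $v$ is finitely supported, or all the $\zeta_n$ lie between $\zeta_0$ and $q$ and $p$ decays exponentially.
By Lemma \ref{obst}, in both cases the sums below converge absolutely and the summations by parts have no boundary terms.
With $\mu_{-1}v_{-1}=0$, put
\[
f_n=\frac{\mu_{n-1}v_{n-1}-\mu_nv_n}{p_n}=n\left(\frac{q}{\xi_{n-1}}-1\right)+(n+r)(\xi_n-q)\;.
\]
If $k\geq1$ is not a corner, then $\xi_{k-1}=\xi_k$, and
\[
f_{k+1}-2f_k+f_{k-1}=(k-1)\,q\left(\frac{1}{\xi_{k-2}}-\frac{1}{\xi_{k-1}}\right)+(k+r+1)(\xi_{k+1}-\xi_k)\;.
\]
This is zero or has the sign of $-\sigma$.
Lemma \ref{obst} then gives
\[
\sum_n\mu_nv_n(\psi_{n+1}-\psi_n)=\sum_nf_n\,p_n\psi_n=\sum_{k\geq1}U_k\,(f_{k+1}-2f_k+f_{k-1})\leq0\;.
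\]
We insert \eqref{rec} on the left, shift the index in its last term, and use $\mu_{n-1}=np_n/\zeta_{n-1}$.
The result is \eqref{testineq}.
\end{proof}

\begin{lem}\label{key}
If $r>1$, then $\zeta_n\leq q$ for all $n$.
\end{lem}
\begin{proof}
We bound the left-hand side of \eqref{testineq} from below by a sum of nonnegative terms.

First, there is $t>0$ such that
\begin{equation}\label{chord}
\kappa\ln\frac1z\leq\frac{(q+t)(1-z)}{z+t}\qquad\text{for all }z\geq q\;.
\end{equation}
If $\kappa<1$, take $t=(\kappa-q)/(1-\kappa)$.
The line $(z+t)/(1+t)$ meets the concave function $L$ at $q$ and at $1$, so it lies below $L$ on $[q,1]$ and above $L$ on $[1,\infty)$.
Since $\ln(1/z)=(1-z)/L(z)$ and $\kappa(1+t)=q+t$, this gives \eqref{chord}.
If $\kappa\geq1$, take $t=1$ and use $\ln z\geq2(z-1)/(z+1)$ for $z\geq1$.

Put $b=r-1>0$, $x_n=\xi_n-q=-v_n\geq0$, $z_n=p_{n+1}/p_n$, and
\[
A_n=n(n+r)\;,\qquad B_n=(n+1)(n+b)=A_n+b\;.
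\]
Since $(n+r)e_n=b-d(A_n,B_n)$, the definition \eqref{defg} becomes
\begin{equation}\label{gz}
(n+r)\,g_n=-d(A_n,B_n)-(n+1)(1-z_n)+\kappa(n+r)\ln\frac{1}{z_n}\;.
\end{equation}
For $y\geq q$ let
\[
P_n(y)=(n+b)\,y+nt\;,\qquad W_n(y)=n\,(y-q)\left(1-\frac{(q+t)(n+b)}{P_n(y)}\right)\;.
\]
If $x_n>0$, then $z_n\geq\zeta_n=\xi_n>q$ and $z_n+t=P_{n+1}(\xi_n)/(n+1)$.
So \eqref{chord} and \eqref{gz} give
\[
\mu_nv_ng_n\geq p_n\,x_n\,d(A_n,B_n)+(p_n-p_{n+1})\,W_{n+1}(\xi_n)\;.
\]
If $x_n=0$, both sides vanish.
After a summation by parts, \eqref{testineq} implies
\begin{equation}\label{XY}
\sum_np_n\,(X_n+Y_n)\leq0\;,
\end{equation}
where $Y_0=0$ and
\begin{align*}
X_n&=x_n\,d(A_n,B_n)+W_{n+1}(\xi_n)-W_n(\xi_n)&&(n\geq0)\;,\\
Y_n&=n(n+r)R_n+W_n(\xi_n)-W_n(\xi_{n-1})&&(n\geq1)\;.
\end{align*}

We start with $X_n$.
From the identity
\[
\frac{n(n+b)}{P_n(y)}=\frac{1}{y+t}\left(n+\frac{nbt}{P_n(y)}\right)
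\]
we get
\[
W_{n+1}(y)-W_n(y)=\frac{(y-q)^2}{y+t}-(y-q)\;\frac{q+t}{y+t}\;\frac{b^2\,t\,y}{P_n(y)P_{n+1}(y)}\;.
\]
By the Cauchy--Schwarz inequality, $P_n(y)P_{n+1}(y)\geq ty\left(\sqrt{A_n}+\sqrt{B_n}\right)^2$.
Since $b=B_n-A_n$, the last fraction is at most $\left(\sqrt{B_n}-\sqrt{A_n}\right)^2$, which is at most $d(A_n,B_n)$ by \eqref{hell}.
As $q+t\leq y+t$, we obtain
\begin{equation}\label{Xbound}
X_n\geq\frac{x_n^2}{\xi_n+t}\;.
\end{equation}

Now fix $n\geq1$, and put
\[
\nu=n+b\;,\qquad\tau=\frac{nt}{\nu}<t\;,\qquad\beta=\frac{x_{n-1}}{\sqrt{\xi_{n-1}+\tau}}\;,\qquad\beta'=\frac{x_n}{\sqrt{\xi_n+\tau}}\;.
\]
We need three estimates.
\begin{enumerate}
\item Since $(\xi_n+\tau)/(\xi_n+t)\geq\tau/t$, the bound \eqref{Xbound} gives $X_n\geq(n/\nu)\,\beta'^2$.
\item We have
\[
\frac{W_n(y)}{n}=\frac{(y-q)^2}{y+\tau}-(t-\tau)\,\frac{y-q}{y+\tau}\;.
\]
The last fraction increases with $y$, and $\xi_{n-1}\geq\xi_n$.
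Hence $W_n(\xi_n)-W_n(\xi_{n-1})\geq n(\beta'^2-\beta^2)$.
\item We have $R_n\geq x_{n-1}(1-\xi_n/\xi_{n-1})-x_n\ln(\xi_{n-1}/\xi_n)$.
Indeed, the two sides coincide unless $\zeta_{n-1}>q>\zeta_n$, and in that case $x_n=0$ and $\zeta_n<\xi_n$.
Lemma \ref{twopoint} then gives $R_n\geq(\beta-\beta')^2$.
\end{enumerate}
Since $n+r=\nu+1$, these estimates combine into a square:
\[
X_n+Y_n\geq\frac n\nu\left[\nu(\nu+1)(\beta-\beta')^2+(\nu+1)\beta'^2-\nu\beta^2\right]=\frac n\nu\left(\nu\beta-(\nu+1)\beta'\right)^2\geq0\;.
\]
By \eqref{XY} we must then have $X_0\leq0$, and \eqref{Xbound} forces $x_0=0$.
So $\zeta_n\leq\zeta_0\leq q$.
\end{proof}

\begin{lem}\label{key2}
If $r<1$, then $\zeta_n\geq q$ for all $n$.
\end{lem}
\begin{proof}
Suppose that $\zeta_0<q$.
Then $v$ is nonnegative and nonincreasing, and $v_0>0$.
With $y=\zeta_n/\zeta_{n-1}\geq1$ we have $R_n=v_{n-1}(y-1)-v_n\ln y\geq0$.
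Moreover $v_n\,s(\zeta_n)\geq0$.
So \eqref{testineq} gives $\sum_n\mu_nv_n\gamma_n\leq0$.

Let $\mu^*$ be the sequence $\mu$ of the negative binomial distribution with $\zeta\equiv q$.
If $v_n>0$, then $\zeta_0,\ldots,\zeta_n<q$, and hence $\mu_n/\mu_0\leq\mu_n^*/\mu_0^*$.
Since $\alpha_n<0$ and $\kappa<1$, Lemma \ref{ratio} gives $\gamma_n<0$ for $n\geq1$.
Therefore
\[
\sum_n\mu_nv_n\gamma_n\geq\frac{\mu_0v_0}{\mu_0^*}\sum_n\mu_n^*\gamma_n\;.
\]
The right-hand side is positive by \eqref{cheb}, because $\kappa>q$.
This is a contradiction.
\end{proof}

\begin{lem}\label{nocorner}
There are no corners.
\end{lem}
\begin{proof}
Suppose otherwise, and let $k$ be the first corner.
By \eqref{defU} and Lemma \ref{obst}, $\sigma\psi_j\geq0$ at every corner $j$.

\emph{Step 1: $\sigma g_n>0$ for all $n\geq k$.}
If $r<1$, then $s(\zeta_n)\leq0$ by Lemma \ref{key2}, and $\gamma_n<0$ for $n\geq1$, so the claim holds.

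Let $r>1$.
Since $U_k=0$, there is $i<k$ with $\psi_i\leq0$.
Summing \eqref{rec} gives
\[
0\leq\psi_k-\psi_i=\sum_{m=i}^{k-1}g_m-(k+r)(\zeta_{k-1}-\zeta_k)\;,
\]
so $g_m>0$ for some $m<k$.
By Lemma \ref{key}, $s(\zeta_n)$ is nonnegative and nondecreasing in $n$, while $\alpha_n$ is positive and decreasing.
Together with Lemma \ref{ratio}, this shows that
\[
\frac{g_n}{\alpha_n}=\frac{s(\zeta_n)}{\alpha_n}+\frac{e_n}{\alpha_n}-\kappa
\]
is nondecreasing.
Hence $g_n>0$ for all $n\geq m$.

\emph{Step 2: every $n\geq k$ is a corner.}
Suppose that $j\geq k$ is a corner and $j+1$ is not.
Let $j'\geq j+2$ be the next corner, or $j'=\infty$ if there is none.
For $j\leq n<j'-1$, the recursion \eqref{rec} gives $\sigma(\psi_{n+1}-\psi_n)\geq\sigma g_n>0$.
Hence $\sigma\psi_n>0$ for $j<n<j'$.
The increments
\[
\sigma(U_{n+1}-U_n)=\sigma\sum_{i\leq n}p_i\psi_i
\]
are therefore strictly increasing for $j\leq n<j'$, and the first of them is $\sigma U_{j+1}\geq0$.
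If $j'$ is finite, this contradicts $U_{j'}=U_j=0$.
If $j'=\infty$, then $\zeta_n$ is eventually constant and $p$ decays exponentially, so it contradicts $\sum_ip_i\psi_i=0$.

\emph{Step 3.}
We now have $U_n=0$ for $n\geq k$, and hence $\psi_n=0$ for $n>k$.
Put $\Delta_n=|\zeta_n-\zeta_{n-1}|$, which is positive for $n\geq k$.
For $n>k$, the recursion \eqref{rec} and Step 1 give
\[
(n+r+1)\,\Delta_{n+1}\geq n\left|\ln\frac{\zeta_{n-1}}{\zeta_n}\right|\geq\frac{n\,\Delta_n}{\max(\zeta_{n-1},\zeta_n)}\;.
\]
If $r>1$, we multiply by $\mu_n$ and find that the positive sequence $(n+r)\mu_{n-1}\Delta_n$, $n>k$, is nondecreasing.
This contradicts the exponential decay of $p$.
If $r<1$, we multiply by $\mu_n\zeta_n$ and find that $n(n+r)p_n\Delta_n$ is nondecreasing.
Since $np_n\leq1$, it follows that $\sum_n\Delta_n=\infty$, which contradicts $\zeta_n<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iso}]
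If \eqref{isoineq} fails for some distribution, then $\sup J_\epsilon>0$ for some $0<\epsilon<1$.
By Lemmas \ref{exist} and \ref{nocorner}, the supremum is attained at a negative binomial distribution.
There $J_\epsilon=\epsilon(\Lambda(H)-H)\leq0$, a contradiction.
Finally, a distribution that attains equality in \eqref{isoineq} is a maximizer of $J_0$, so it is negative binomial by Lemma \ref{nocorner}.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{secproof}
Here we treat $c=1/r>0$ with $r\neq1$.
The case $c\leq0$ is contained in Theorem \ref{cx} below.

\begin{lem}\label{preserve}
The thinning maps $\Cl_c$ into itself.
\end{lem}
\begin{proof}
Let $0<\lambda<1$, put $m_r(n)=\binom{n+r-1}{n}=r^nw_c(n)$, and write $p_n=m_r(n)\,u(n)$.
From $\binom{n+k}{n}m_r(n+k)=m_r(n)\,m_{n+r}(k)$ we get
\[
(T_\lambda p)_n=\lambda^{-r}\,m_r(n)\;\Ex\,u(Z_n)\;,\qquad\mathbb{P}(Z_n=n+k)=m_{n+r}(k)\,\lambda^{n+r}(1-\lambda)^k\;.
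\]
Fix $n$, and let $G,G'$ be geometric variables on $\{1,2,\ldots\}$ with mean $1/\lambda$, independent of each other and of $Z_n$.
Then $Z_{n+1}$ and $Z_{n+2}$ have the laws of $Z_n+G$ and $Z_n+G+G'$.
Put $\omega(k)=\Ex\,u(Z_n+k)$.

If $r>1$, the law of $Z_n$ is log-concave.
Convolution preserves log-concavity \cite{hoggar}, so $\omega$ is log-concave, and $\omega(G)\,\omega(G')\geq\omega(0)\,\omega(G+G')$.
Taking expectations gives
\[
\left(\Ex\,u(Z_{n+1})\right)^2\geq\Ex\,u(Z_n)\;\Ex\,u(Z_{n+2})\;.
\]
The support of $T_\lambda p$ is an interval, so $T_\lambda p\in\Cl_c$.
If $r<1$, then $\omega$ is a mixture of log-convex sequences and hence log-convex, and both inequalities are reversed.
\end{proof}

Let $p\in\Cl_c$ with $0<H(p)<\infty$, and put $p(t)=T_{e^{-t}}p$.
We have $\sum_np_n\ln(n+1)<\infty$, by exponential decay if $r>1$ and by $p_n\leq1/(n+1)$ if $r<1$.
By Lemma \ref{debruijn}, the positive function $H(p(t))$ is locally absolutely continuous on $[0,\infty)$, with derivative $-F(p(t))$ almost everywhere.
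Put $E(t)=h^{-1}(H(p(t)))$.
Lemma \ref{preserve} and Theorem \ref{iso} give, for almost every $t$,
\begin{equation}\label{ode}
\frac{d}{dt}\ln E(t)=-\frac{F(p(t))}{\Lambda(H(p(t)))}\geq-1\;.
\end{equation}
Hence $E(t)\geq e^{-t}E(0)$, which is \eqref{mainineq} for $\lambda>0$.
The case $\lambda=0$ is trivial.

Suppose that equality holds for some $0<\lambda<1$.
Then \eqref{ode} is an equality for some $t>0$, and $p(t)$ is negative binomial of shape $r$ by Theorem \ref{iso}.
The map $T_{e^{-t}}$ is injective, because it acts on generating functions by an affine change of variable.
So $p=K_{c,E(0)}$.
\qed

\section{Relation with the convex order}\label{seccx}
We write $p\leq_{\rm cx}P$ if $p$ and $P$ have the same finite mean and $\Ex_p\chi\leq\Ex_P\chi$ for every convex $\chi$.
Let $c<1$, and let $p\in\Cl_c$ have positive entropy and mean $m$.
Then $p-K_{c,m}$ either vanishes or has the sign pattern $-,+,-$, and therefore $p\leq_{\rm cx}K_{c,m}$ \cite{whitt,yurel}.
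For $c\leq0$ this consequence is all that we need.

\begin{thm}\label{cx}
Let $c\leq0$, and let $p\leq_{\rm cx}K_{c,m}$ with $H(p)>0$.
Then $H(p)\leq h_c(m)$, and for any $0\leq\lambda\leq1$
\begin{equation}\label{deficit}
h_c(\lambda m)-H(T_\lambda p)\leq\lambda\left(h_c(m)-H(p)\right)\;.
\end{equation}
Moreover, all the conclusions of Theorem \ref{main} hold for $p$.
\end{thm}
\begin{proof}
We may assume $0<\lambda<1$.
Put $P=K_{c,m}$, and put $\chi=-\ln w_c$ on the support of $P$, which contains that of $p$.
The second difference of $\chi$ is
\[
\theta(n)=\chi(n+2)-2\chi(n+1)+\chi(n)=\ln\frac{n+2}{n+1}+\ln\frac{1+cn}{1+c(n+1)}\;,
\]
where $n\leq N-2$ if $c=-1/N$.
Because $c\leq0$, the sequence $(n+1)\theta(n)$ is positive and increasing.

The function $-\ln P-\chi$ is affine.
With $D$ the relative entropy, we therefore have
\begin{equation}\label{split}
h_c(m)-H(p)=D(p\|P)+\left(\Ex_P\chi-\Ex_p\chi\right)\;,
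\end{equation}
and both terms are nonnegative.
The same identity holds for $T_\lambda p$ and $T_\lambda P$.
We show that the thinning contracts each term by the factor $\lambda$.

For the first term, the claim is
\begin{equation}\label{contr}
D(T_\lambda p\|T_\lambda P)\leq\lambda\,D(p\|P)\;.
\end{equation}
When $P$ is the Poisson distribution with the mean of $p$, this is Yu's thinning lemma \cite{yuthin}.
When $c=-1/N$, let $(I_1,\ldots,I_N)$ be exchangeable $\{0,1\}$-valued variables whose sum has law $p$.
Their relative entropy with respect to the product of their marginals is $D(p\|P)$.
By exchangeability, the conditional entropies $H(I_k|I_1,\ldots,I_{k-1})$ are nonincreasing in $k$.
So the corresponding relative entropy for any $k$ of the variables is at most $(k/N)D(p\|P)$.
Now keep each index independently with probability $\lambda$, and sum the variables that are kept.
The data processing inequality gives \eqref{contr}.

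For the second term, let $\chi_\lambda(n)=\Ex\,\chi(V_n)$, where $V_n$ is binomial with parameters $n$ and $\lambda$.
The second difference of $\chi_\lambda$ is
\[
\lambda^2\,\Ex\,\theta(V_n)\leq\lambda^2(n+1)\,\theta(n)\;\Ex\frac{1}{1+V_n}\leq\lambda\,\theta(n)\;,
\]
where we have used
\begin{equation}\label{inv}
\Ex\frac{1}{1+V_n}=\frac{1-(1-\lambda)^{n+1}}{(n+1)\lambda}\;.
\end{equation}
So $\lambda\chi-\chi_\lambda$ is convex, and $\Ex_P\chi_\lambda-\Ex_p\chi_\lambda\leq\lambda(\Ex_P\chi-\Ex_p\chi)$.
This proves \eqref{deficit}.

We recall why $h_c$ is strictly concave.
For $c=0$ we have $h_0''(E)=\Ex\,\theta(V)-1/E$, with $V$ Poisson of mean $E$.
This is negative because $\theta(n)<1/(n+1)$.
For $c=-1/N$ we have
\[
\frac{d^2}{dx^2}h_c(Nx)=N(N-1)\,\Ex\,\theta(V)-\frac Nx-\frac{N}{1-x}\;,
\]
with $V$ binomial with parameters $N-2$ and $x$ (the first term is absent for $N=1$).
This is negative by \eqref{inv} and $\theta(n)<1/(n+1)+1/(N-1-n)$.

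Since $H(p)\leq h_c(m)$, the number $E=h_c^{-1}(H(p))$ exists and satisfies $E\leq m$.
By strict concavity, $h_c(\lambda x)-\lambda h_c(x)$ is strictly increasing in $x$.
Then \eqref{deficit} gives
\[
H(T_\lambda p)\geq\lambda h_c(E)+h_c(\lambda m)-\lambda h_c(m)\geq h_c(\lambda E)\;.
\]
Equality requires $m=E$, and then $p=P$ by \eqref{split}.
\end{proof}

Theorem \ref{cx} applies for instance to any nonconstant sum of $N$ negatively associated indicators, which is dominated in the convex order by the sum of independent copies \cite{shao}, and hence by a binomial variable.
The next statement shows that the negative binomial case cannot be obtained in the same way.

\begin{prop}\label{nocx}
For every $0<c<1$ there are $m$, $\lambda$ and $p\leq_{\rm cx}K_{c,m}$ for which \eqref{mainineq} fails.
For every $c>1$ the same holds with $p\geq_{\rm cx}K_{c,m}$.
\end{prop}
\begin{proof}
By \eqref{Lprop} we can choose $P=K_{c,m}$ with $a=\Lambda'(H(P))>0$, so that $0<\kappa<1$.
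By \eqref{rec}, the gradient of $J_0$ at $P$ satisfies $\psi_{n+1}-2\psi_n+\psi_{n-1}=\gamma_n-\gamma_{n-1}$.
By Lemma \ref{ratio}, the sequence $\sigma\gamma_n=|\alpha_n|(e_n/\alpha_n-\kappa)$ is eventually positive and tends to zero.
Hence $\sigma(\gamma_n-\gamma_{n-1})<0$ for some $n\geq1$.
For small $\eta>0$, the distribution
\[
p=P-\sigma\eta\,(\delta_{n-1}-2\delta_n+\delta_{n+1})
\]
has the required order relation with $P$ and satisfies $F(p)>\Lambda(H(p))$.

The ratio $p/P$ lies between two positive constants, and $T_\lambda p/T_\lambda P$ lies between the same constants.
So $F(T_\lambda p)$ is continuous at $\lambda=1$, by dominated convergence.
The derivative in \eqref{ode} is therefore less than $-1$ for small $t$.
\end{proof}

\section{The quantum attenuator}\label{secq}
We first compare the bounds for different values of $c$.

\begin{cor}\label{order}
Fix $S>0$ and $0<\lambda<1$.
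Wherever it is defined, $h_c(\lambda\,h_c^{-1}(S))$ is strictly decreasing in $c$ for $c\leq1$, and strictly increasing for $c\geq1$.
\end{cor}
\begin{proof}
The ratio of consecutive terms of $w_c/w_{c'}$ is $(1+cn)/(1+c'n)$.
So $K_{c,E}\in\Cl_{c'}$ if $c<c'<1$ or $1<c'<c$.
We apply Theorem \ref{main} in $\Cl_{c'}$, together with its equality statement.
To compare $c$ with $1$, we pass through an intermediate value $c'$ and then use the case $c=1$ of Theorem \ref{main}.
\end{proof}

Let $\Phi_\lambda$ be the one-mode quantum-limited attenuator of transmissivity $\lambda$, and let $S$ denote the von Neumann entropy.
Let $p$ be the sequence of the eigenvalues of a state $\hat\rho$, in nonincreasing order.
The majorization theorem of \cite{passive} gives $S(\Phi_\lambda(\hat\rho))\geq H(T_\lambda p)$, with equality for the Fock-diagonal state $\sum_np_n|n\rangle\langle n|$.
Combining it with Theorem \ref{main} and Corollary \ref{order}, we obtain the following.

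\begin{cor}
Let $\hat\rho$ be a one-mode state with $0<S(\hat\rho)<\infty$, not necessarily diagonal in the Fock basis, whose ordered spectrum belongs to $\Cl_c$.
With $E=h_c^{-1}(S(\hat\rho))$,
\begin{equation}
S(\Phi_\lambda(\hat\rho))\geq h_c(\lambda E)\;.
\end{equation}
For $c\neq1$ and $0<\lambda<1$, the right-hand side is strictly larger than the thermal bound $h_1(\lambda\,h_1^{-1}(S(\hat\rho)))$ of \cite{dtg}.
It is attained whenever $K_{c,E}$ is nonincreasing, that is, whenever $(1-c)E\leq1$.
In particular, for $c>1$ it is attained at every entropy.
\end{cor}

\section{Conclusion}\label{concl}
We have determined the minimum output entropy of the thinning at fixed input entropy in each class $\Cl_c$, and found that it is attained by a Katz distribution (Theorem \ref{main}).
The geometric bound of \cite{dtg} is the lowest member of this family, and the Poisson bound of \cite{jy} sits at the point where the nature of the problem changes.
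For $c\leq0$ a comparison in the convex order is a sufficient hypothesis (Theorem \ref{cx}).
For $c>0$, $c\neq1$, it is not (Proposition \ref{nocx}), and the proof goes through the isoperimetric inequality of Theorem \ref{iso}.

All our results concern one variable or one mode.
We leave open the multivariate version, and the exact minimum for quantum states with ordered spectrum in $\Cl_c$ when $(1-c)E>1$.

\appendices
\section{Auxiliary Lemmas}\label{aux}

\begin{lem}\label{curve}
Let $c=1/r>0$.
Then $h=h_c$ is a bijection of $[0,\infty)$, with $h'>0$ and $h''<0$ on $(0,\infty)$.
Moreover $F(K_{c,E})=Eh'(E)$, and \eqref{Lprop} holds.
If $r<1$, the negative binomial distribution with $\zeta\equiv q$ satisfies
\begin{equation}\label{cheb}
\sum_n\mu_n(e_n-\kappa\alpha_n)>0\qquad\text{for all }\kappa>q\;.
\end{equation}
\end{lem}
\begin{proof}
Let $p_n=\binom{n+r-1}{n}q^n(1-q)^r$, whose mean is $E=rq/(1-q)$.
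We have $(1-q)\,\partial_qp_n=\mu_{n-1}-\mu_n$, with $\mu_{-1}=0$.
Therefore
\[
(1-q)\,\partial_qH=\sum_n\mu_n\ell_n\geq\sum_n(n+r)(p_n-p_{n+1})=1+(r-1)p_0>0\;.
\]
The entropy tends to $0$ as $q\to0$.
It tends to $\infty$ as $q\to1$, because the largest atom tends to zero.
We also have $F=q\sum_n\mu_n\ell_n=q(1-q)\,\partial_qH=Eh'(E)$.

The identity \eqref{rec} is purely algebraic.
For any constant $a=1-\kappa$ it gives
\begin{equation}\label{slope}
(1-q)\,\partial_q(F-aH)=\sum_n\mu_n\left(q-1-\kappa\ln q+e_n-\kappa\alpha_n\right)\;.
\end{equation}
Take $\kappa=0$.
We have $(1-q)\sum_n\mu_n=r$ and $e_0=0$, and for $n\geq1$
\[
(n+r)\,e_n=n(n+r)\ln\left(1+\frac{r-1}{n(n+r)}\right)\leq r-1\;.
\]
So the right-hand side of \eqref{slope} is negative.
This gives $\Lambda'<1$ and $h''<0$, and hence $Eh'(E)\leq h(E)$.

Let $r<1$.
From $(n+1)\mu_{n+1}=q(n+r+1)\mu_n$ we get
\[
\sum_n\mu_n(e_n-\kappa\alpha_n)=\sum_np_n\;(n+r)\ln\frac{n+1}{n+r}\;\left[(1-q)(n-E)+\kappa-q\right]\;.
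\]
The factor $(n+r)\ln\frac{n+1}{n+r}$ is positive and increasing in $n$, so its covariance with $n$ is nonnegative.
This proves \eqref{cheb}.
Finally, \eqref{cheb} and \eqref{slope} with $\kappa=1$ give $\partial_qF>0$, that is, $\Lambda'>0$.
\end{proof}

\begin{lem}\label{ratio}
Let $r>0$ and $r\neq1$.
Then $e_n/\alpha_n\to1$.
If $r>1$, this sequence is increasing for $n\geq0$.
If $r<1$, it is larger than $1$ for $n\geq1$.
\end{lem}
\begin{proof}
For $n\geq1$ we have
\[
e_n=\int_1^r\frac{n\,dx}{(n+x-1)(n+x)}\;.
\]
The substitution $n+x=(n+1)\exp(y\alpha_n)$ gives
\[
\frac{e_n}{\alpha_n}=\int_0^1\frac{dy}{\exp(y\alpha_n)+\left(\exp(y\alpha_n)-1\right)/n}\;.
\]
The denominator is positive and tends uniformly to $1$.
It is decreasing in $n$ if $r>1$, and smaller than $1$ for $y>0$ if $r<1$.
Finally, $e_0=0$.
\end{proof}

\begin{lem}\label{twopoint}
For $y\geq y'\geq q>0$ and $\tau\geq0$,
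\[
(y-q)\left(1-\frac{y'}{y}\right)-(y'-q)\ln\frac{y}{y'}\geq\left(\frac{y-q}{\sqrt{y+\tau}}-\frac{y'-q}{\sqrt{y'+\tau}}\right)^2\;.
\]
\end{lem}
\begin{proof}
We may assume $y>y'$.
Put $x=y-q$, $k=(y'-q)/x$, $z_0=y'/y$ and $z=(y'+\tau)/(y+\tau)$, so that $0\leq k\leq z_0\leq z<1$.
The function $1-z+k\ln z$ is decreasing for $z\geq k$, and $\ln(1/z)\leq(1-z)/\sqrt z$.
So the left-hand side satisfies
\[
x\,(1-z_0+k\ln z_0)\geq x\,(1-z+k\ln z)\geq x\,(1-z)\left(1-k/\sqrt z\right)\;.
\]
Since $(y+\tau)(1-z)=x(1-k)$, the right-hand side equals $x(1-z)\left(1-k/\sqrt z\right)^2/(1-k)$.
The claim follows from $0\leq1-k/\sqrt z\leq1-k$.
\end{proof}

\begin{lem}\label{debruijn}
Let $\sum_np_n\ln(n+1)<\infty$ and $p(t)=T_{e^{-t}}p$, and define $F$ by the last expression in \eqref{defF}.
Then $H(p(t))$ is bounded, and
\[
H(p(t))=H(p)-\int_0^tF(p(t'))\,dt'\;.
\]
\end{lem}
\begin{proof}
The relative entropy with respect to the distribution proportional to $(n+1)^{-2}$ is nonnegative, and the thinning is stochastically decreasing.
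Hence $H(p(t))\leq\ln(\pi^2/6)+2\sum_np_n\ln(n+1)$.

For $t>0$ the support of $p(t)$ is a fixed interval containing $0$, and $\dot p_n=(n+1)p_{n+1}-np_n$.
Omitting the argument $t$, for any $k\geq1$ we have
\[
\frac{d}{dt}\sum_{n<k}p_n(1-\ln p_n)=-\sum_{n<k}p_n+\sum_{n=1}^kn\,d(p_n,p_{n-1})+k\,p_k(1-\ln p_k)\;.
\]
We integrate this identity over $[0,t]$.
The nonnegative numbers $\int_0^tp_k(1-\ln p_k)\,dt'$ are summable in $k$, so the integral of the last term tends to zero along a subsequence.
The other terms converge by monotone convergence.
\end{proof}

\end{document}
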